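# How Much Bias Does Polarization Need? Sharp Thresholds for Opinion Dynamics with Biased Assimilation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much bias guarantees polarization from random initial opinions in the biased assimilation model. The network is a connected undirected graph with unit edge weights, and the initial opinions are independent and uniform on $[0,1]$. The relevant measure of network size is the matching number $\nu$. With arbitrary self-weights, the probability of polarization tends to one as $\nu\to\infty$ if every bias parameter is at least 2. A construction shows that this fails for every common bias in $(1,2)$. With zero self-weights, biases of at least $1+c/\ln\ln\nu$ suffice for every $c>\pi^2/12$. A second construction shows that the constant $\pi^2/12$ is optimal. For zero self-weights and a fixed common bias above 1, the probability of polarization tends to one along a sequence of graphs if and only if their matching numbers tend to infinity.

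## I. Introduction

A central question in the study of opinion formation is why some groups agree while others split. In the DeGroot model [1], repeated averaging leads to agreement under mild connectivity conditions. People, however, tend to favor evidence that confirms their present view [2]. Dandekar, Goel and Lee [3] built this *biased assimilation* into the DeGroot model through a bias parameter $b_i$ for each individual. They proved that $b_i\equiv b\ge1$ polarizes a two-island network whose islands start in suitably opposed states.

Chen et al. [4] showed that opinions starting on one side of $1/2$ tend to an extreme consensus, and studied interior equilibria of complete, star and cycle graphs. Wang et al. [5] extended the model to signed networks. The work closest to ours is that of Xia, Ye, Liu, Cao and Sun [6]. They proved that, when all $b_i>1$, polarization is locally exponentially stable on complete graphs (with at least two individuals in each camp) and on homophilous two-island networks.

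Extreme consensus is locally stable too [6], so local stability does not tell us which outcome is typical. In [6, Remark 2] this question is explored by simulation from uniformly random initial opinions. Polarization is reported on many topologies when the biases are much larger than 1, but not on paths or stars. Further study of the regions of attraction is left as future work. We know of no earlier theorem showing that polarization attracts most initial states on general graphs.

In this paper we identify the graphs on which the observation of [6] holds and the least bias that guarantees it. We obtain two thresholds, one for arbitrary self-weights and one for zero self-weights. Each consists of a bound valid on all graphs and a construction showing that the bound cannot be improved.

Section II presents the model, Section III states and interprets the results, Section IV contains the proofs, and Section V concludes.

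*Notation:* Let $\sigma(t)=1/(1+e^{-t})$, with inverse $\ell(x)=\ln\frac{x}{1-x}$. The all-zero and all-one vectors are $\mathbf 0_N$ and $\mathbf 1_N$. The spectral radius of a matrix $M$ is $\rho(M)$, and $z_+=\max\{z,0\}$.

## II. The Model for Opinion Dynamics with Biased Assimilation

Throughout, $\mathbb G=(\mathcal V,\mathcal E)$ is a connected simple undirected graph on $N\ge2$ agents, with unit edge weights. Agent $i$ has neighbor set $\mathcal N_i$, degree $d_i$, self-weight $w_{ii}\ge0$ and bias $b_i>1$. The *matching number* $\nu$ is the largest number of pairwise disjoint edges. For $S\subseteq\mathcal V$, put
$$p_i(S)=\frac{|\mathcal N_i\cap S|}{d_i},\qquad \operatorname{vol}S=\sum_{i\in S}d_i .$$

Let $u_i=w_{ii}/d_i$, and let $h_i(k)$ be the average of the opinions $x_j(k)$ over $j\in\mathcal N_i$. The update rule of [3] is
$$x_i(k+1)=\frac{u_ix_i+x_i^{b_i}h_i}{u_i+x_i^{b_i}h_i+(1-x_i)^{b_i}(1-h_i)},\tag{1}$$
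with the right side evaluated at time $k$.

The initial opinions are independent and uniform on $(0,1)$. As in [6], the *polarization equilibria* are the points of $\{0,1\}^N$ other than $\mathbf 0_N$ and $\mathbf 1_N$. We study
$$\Pi=\Pr\big(x(k)\text{ converges to a polarization equilibrium}\big),$$
which is the total volume of their regions of attraction.

### A. The Effect of the Bias in Log-Odds Coordinates

Let $y_i=\ell(x_i)$. The variables $Y_i=y_i(0)$ are independent with distribution function $\sigma$, and (1) becomes
$$y_i(k+1)-y_i(k)=\ln\frac{u_i+x_i^{b_i-1}h_i}{u_i+(1-x_i)^{b_i-1}(1-h_i)} .\tag{2}$$
For $u_i=0$ this reads
$$y_i(k+1)=b_i\,y_i(k)+\ell(h_i(k)).\tag{3}$$
We use three elementary properties; compare [3, Theorem 1] and [4, Lemma 1].

- **(P1)** The increment (2) is strictly increasing in $y_i$ and in $h_i$, and has the sign of $(b_i-1)y_i+\ell(h_i)$. In particular, the dynamics preserve the coordinatewise order.
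- **(P2)** If $u_i>0$, the increment lies in $[-(1-h_i)/u_i,\ h_i/u_i]$.
- **(P3)** Suppose $y_i(k_0)\le\bar y$ and $h_i(k)\le\bar h$ for all $k\ge k_0$, where $(b_i-1)\bar y+\ell(\bar h)<0$. Then $x_i(k)\to0$, at a rate that can be bounded using only $b_i,u_i,\bar y,\bar h,k_0$.

For (P3), compare with the scalar orbit that starts at $\bar y$ and has constant input $\bar h$. That orbit decreases and has no finite fixed point below it.

The model is symmetric under $x\mapsto\mathbf 1_N-x$. Every statement therefore has a mirror image, which we use freely.

## III. Main Results

### A. Arbitrary Self-Weights

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every graph with $\nu\ge2$, all self-weights, and all biases $b_i\ge2$,*
$$\Pi\ge1-C(\ln\nu)^{-1/6}.$$

**Theorem 2.** *For every $b\in(1,2)$ there are $\delta>0$ and an integer $q$ with the following property. For every $\nu>q$, some connected bipartite graph with matching number $\nu$, suitable positive self-weights and $b_i\equiv b$ has $\Pi\le1-\delta$.*

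Thus, when self-weights are unrestricted, the bias needed on all graphs with large matching number is exactly 2. Theorem 1 requires neither homophily nor initially opposed communities. In the network of Theorem 2, individuals respond at very different speeds, which lets a small group convert all the others in succession.

### B. Zero Self-Weights

Zero self-weights are used in [3, Theorem 4] and in the simulations of [6]. They lower the threshold substantially. Define
$$Q(b)=\prod_{l\ge1}(1+b^{-l}).$$
Comparing $\ln Q(b)$ with $\int_0^\infty\ln(1+e^{-s})\,ds=\pi^2/12$ gives
$$\frac{\pi^2}{12\ln b}-\ln2\le\ln Q(b)\le\frac{\pi^2}{12\ln b}.\tag{4}$$

**Theorem 3.** *For every $c>\pi^2/12$ there is $\nu_0$ with the following property. If all self-weights are zero, $\nu\ge\nu_0$, and $b_i\ge b\ge1+c/\ln\ln\nu$ for all $i$, then*
$$\Pi\ge1-\exp\big(-\nu^{1/(9Q(b))}\big).$$
*The right side tends to $1$ as $\nu\to\infty$, uniformly over such $b$.*

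**Theorem 4.** *There are connected bipartite graphs $\mathbb G_b$ such that, with zero self-weights and $b_i\equiv b$,*
$$\Pi\to0\quad\text{and}\quad(b-1)\ln\ln\nu(\mathbb G_b)\to\frac{\pi^2}{12}\qquad\text{as }b\downarrow1 .$$

The worst-case threshold is therefore $1+(\pi^2/12+o(1))/\ln\ln\nu$. The product $Q(b)$ appears because, by (3), influence received at time $k$ is discounted by $b^{-k-1}$ relative to an individual's initial position. Theorem 3 shows that, on an individual who keeps one like-minded neighbor, such influence essentially cannot compound faster than $\prod_k(1+b^{-k-1})$. Theorem 4 builds a layered network that attains this rate to leading exponential order.

**Corollary 1.** *Fix $b>1$, and let $b_i\equiv b$ and $w_{ii}\equiv0$. Along any sequence of graphs, $\Pi\to1$ if and only if $\nu\to\infty$.*

Stars have $\nu=1$, which accounts for their exceptional behavior in [6, Remark 2]. Paths have $\nu=\lfloor N/2\rfloor$, so the absence of polarization reported there does not extend to long paths.

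## IV. Analyses

We begin with five lemmas. The first is an analogue of the cohesive sets used by Morris [7] to block contagion.

**Lemma 1.** *Let $S\ne\emptyset$ and $\alpha\in(0,1/2]$. Suppose that at some time every $i\in S$ has $p_i(S)>0$, $x_i\le\alpha$ and $(b_i-1)y_i<\ell((1-\alpha)p_i(S))$. Then, for all $i\in S$, $h_i\le1-(1-\alpha)p_i(S)$ from that time on and $x_i(k)\to0$. Each of the following conditions, if it holds for all $i\in S$, implies the hypothesis:*

*(a) $(b_i-1)y_i\le\ln(p_i(S)/2)$, with $\alpha=1/2$;*

*(b) $b_i\ge2$, $x_i\le\alpha$ and $x_i<(1-\alpha)p_i(S)$.*

*Proof:* While $x_j\le\alpha$ on $S$, the bound on $h_i$ holds, so $\ell(h_i)\le-\ell((1-\alpha)p_i(S))$. By (P1), no opinion in $S$ increases. Hence the hypothesis persists and (P3) applies. Condition (a) suffices because $\ln z<\ell(z)$. Condition (b) suffices because $(b_i-1)y_i\le y_i$ when $y_i\le0$. $\square$

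**Lemma 2.** *Almost surely, $x(k)$ converges to a point of $\{0,1\}^N$. Consequently $\Pi=1-2\Pr(x(k)\to\mathbf 1_N)$.*

*Proof:* Fix $Y$, and let $y^s$ be the trajectory starting from $Y+s\mathbf 1_N$. For given $s$, each agent tends to $-\infty$, tends to $+\infty$, or is *unsettled*. By (P1), each alternative holds on an interval of values of $s$. After removing finitely many points, the line therefore splits into open intervals $J$ on which no agent changes status. By Fubini's theorem, it suffices to show that no agent is unsettled on such a $J$.

Let $i$ be unsettled on $J$, and let $s<s'$ lie in $J$. We claim that
$$y_i^{s'}(k)-y_i^s(k)\to\infty .\tag{5}$$
The difference is nondecreasing by (P1). If $u_i=0$, each step multiplies it by at least $b_i$. If $u_i>0$, then $y_i^s$ has bounded steps, so it visits some compact interval infinitely often. By (P1) and compactness, each visit increases the difference by at least a fixed positive amount. This proves (5).

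Choose $M$ with $(b_i-1)M\ge\ln(2N)$ for all $i$. By Lemma 1(a), two adjacent agents that are simultaneously at or below $-M$ both tend to $-\infty$.

Suppose both settled and unsettled agents exist. Then some unsettled $i$ has a settled neighbor, which we may assume tends to $-\infty$. Hence $y_i^s(k)>-M$ for large $k$. By (5), $y_i^{s'}(k)\to+\infty$, a contradiction.

Suppose all agents are unsettled, and take $s_1<s<s_2$ in $J$. On every edge $\{i,j\}$ and at all times,
$$\max\{y_i^{s_1},y_j^{s_1}\}>-M,\qquad \min\{y_i^{s_2},y_j^{s_2}\}<M.$$
By (5), $\max\{y_i^s,y_j^s\}\to+\infty$ and $\min\{y_i^s,y_j^s\}\to-\infty$. So all $|y_i^s|\to\infty$, and at late times the signs properly 2-color $\mathbb G$. An agent with bounded steps would then be settled, so all $u_i=0$. By (3), an agent with the largest $|y_i^s|$ keeps its sign at the next step. Since $\mathbb G$ is connected, the coloring cannot change. All agents are therefore settled, a contradiction. $\square$

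**Lemma 3.** *Let $b_i\equiv b$, and let the self-weights be all zero or all positive. Suppose $x(k)$ converges to a point of $\{0,1\}^N$. If every agent $i$ of some vertex cover satisfies $x_i(k)\to1$ and $\liminf_kh_i(k)>0$, then the limit is $\mathbf 1_N$.*

*Proof:* Let $j$ lie outside the cover, so that all its neighbors lie inside it.

With zero self-weights, agents of the cover satisfy $y_i(k+1)\ge by_i(k)-O(1)$ and $y_i(k)\to\infty$. Hence $y_i(k)\ge cb^k$ for some $c>0$ and all large $k$. By (3), $b^{-k}y_j(k)$ then grows by at least $c/b$ per step.

With positive self-weights, the increments (2) on the cover have positive lower limits. So $1-h_j(k)$ is summable, and $y_j$ is bounded below by (P2). In both cases $x_j(k)\to1$. $\square$

The next lemma combines the live-edge description of the linear threshold model, due to Kempe, Kleinberg and Tardos [8], with the cycle expansion of a determinant.

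**Lemma 4.** *Let $M=(m_{ij})$ be a nonnegative square matrix with row sums at most $1$, and put $m_i(S)=\sum_{j\in S}m_{ij}$. Let the $U_i$ be independent and uniform on $(0,1)$. The probability that no nonempty $S$ satisfies $U_i<m_i(S)$ for all $i\in S$ equals $\det(I-M)$. This is at most $\exp(-\frac12\operatorname{tr}M^2)$. If $M$ has real spectrum, it is also at most $\sqrt{1-\rho(M)^2}$.*

*Proof:* Let $S_0$ be the full index set, and let $S_{n+1}=\{i\in S_n:U_i<m_i(S_n)\}$. These sets decrease to the largest $S$ with the stated property. Given $S_0,\dots,S_n$, the elements of $S_n$ survive independently with probabilities $m_i(S_n)/m_i(S_{n-1})$, where $m_i(S_{-1})=1$.

Now let each $i$ independently point to $j$ with probability $m_{ij}$, and to nobody with the remaining probability. Repeatedly retain only the elements that point into the current set. This process has the same transition law, and its limit is nonempty exactly when the pointers contain a cycle. Distinct cycles of pointers are disjoint, so inclusion–exclusion gives $\det(I-M)$ as the probability of no cycle.

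If $\rho(M)=1$, the determinant is zero. Otherwise $\ln\det(I-M)=-\sum_{n\ge1}\operatorname{tr}(M^n)/n$, and all traces are nonnegative. Keeping only $n=2$ gives the first bound. Keeping the even $n$, for which a real spectrum yields $\operatorname{tr}M^n\ge\rho(M)^n$, gives the second. $\square$

**Lemma 5.** *There is a probability distribution $\mu$ on $\mathcal E$ such that*
$$\mu_i:=\sum_{e\ni i}\mu(e)\le\frac4\nu\ \text{ for all }i,\qquad\sum_{i}d_i\max_{e\ni i}\mu(e)\le8\nu .$$

*Proof:* Let $L=\{i:d_i\le2\nu\}$, $H=\{i\notin L:p_i(L)\ge1/2\}$ and $B=\mathcal V\setminus(L\cup H)$.

If $|H|\ge\nu/2$, choose a uniform $i\in H$ and then a uniform neighbor of $i$ in $L$. Each edge at $i\in H$ has mass at most $2/(|H|d_i)$. Thus $\mu_i\le2/\nu$ on $H$ and $\mu_i\le1/\nu$ on $L$. The set $H$ contributes at most 2 to the sum, and $L$ contributes at most $2\nu$.

If $|H|<\nu/2$ and $B\ne\emptyset$, then $p_i(B)\ge1/4$ for $i\in B$. So $B$ spans at least $\operatorname{vol}(B)/8\ge\nu|B|/4$ edges, and the uniform distribution on these edges works.

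Otherwise, at least $\nu/2$ edges of a maximum matching lie inside $L$, and the uniform distribution on those edges works. $\square$

*Proof of Theorem 1:* We may assume that $\nu$ is large. By Lemma 2, it suffices to bound $\Pr(x(k)\to\mathbf 1_N)$. Let $P$ be the random walk matrix of $\mathbb G$, and put
$$\eta=(\ln\nu)^{-1/3},\qquad R=\operatorname{tr}P^2=\sum_i\sum_{j\in\mathcal N_i}\frac1{d_id_j}.$$
Lemma 1(b) with $\alpha=1/2$ and Lemma 4 with $M=P/2$ give $\Pr(x(k)\to\mathbf 1_N)\le e^{-R/8}$. This proves the theorem if $R\ge\eta^2(\ln\nu)/48$, so assume the opposite.

*Step 1: A nearly closed set of high degree.* Let $H_t$ be the set of agents for which at least a fraction $\eta/2$ of the neighbors have degree at most $t$. Let $t_i$ be the least $t$ with $i\in H_t$. Then
$$R\ge\frac\eta2\sum_i\frac1{t_i}=\frac\eta2\int_0^\infty\frac{|H_t|}{t^2}\,dt .$$
By the assumption on $R$, some $t\in[\nu^{1/4},\nu^{1/3}]$ has $|H_t|\le\eta t/2$. Put $B=\{i\notin H_t:d_i>t\}$.

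If $B$ were empty, each edge avoiding $H_t$ would contribute at least $2/t^2$ to $R$. This would give $\nu\le|H_t|+Rt^2/2<\nu$. So $B\neq\emptyset$. A neighbor of $i\in B$ that lies outside $B$ has degree at most $t$ or belongs to $H_t$. Therefore
$$p_i(B)\ge1-\eta,\qquad\eta^{-3}\le d_i\le2|B|\qquad(i\in B).\tag{6}$$

*Step 2: A nearly stochastic matrix.* Let $T=\{i\in B:x_i(0)\le\eta\}$ and $\eta'=\eta/(1-\eta)$. Given $T$, the variables $U_i=x_i(0)/\eta$, $i\in T$, are independent and uniform. Define a matrix $M$ on $T$ by $m_{ij}=1/g_i$ for adjacent $i,j$, and $m_{ij}=0$ otherwise, where
$$g_i=d_i\max\{\eta',p_i(T)\}.$$
Its row sums are at most 1, and it is similar to a symmetric matrix. The inequality $U_i<m_i(S)$ implies $x_i(0)<(1-\eta)p_i(S)$. Lemma 1(b) with $\alpha=\eta$ and Lemma 4 now give, for $T\neq\emptyset$,
$$\Pr(x(k)\to\mathbf 1_N\mid T)\le\sqrt{2(1-\rho(M))}.$$
The Rayleigh quotient gives $\rho(M)\ge\sum_{i\in T}d_ip_i(T)/\sum_{i\in T}g_i$. Hence
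$$1-\rho(M)\le\frac{\sum_{i\in T}d_i(\eta'-p_i(T))_+}{\eta'\operatorname{vol}T}.\tag{7}$$

For $i\in B$, the variable $p_i(T)$ is independent of the event $i\in T$. By (6), its mean is at least $\eta'(1-2\eta)$ and its variance is at most $\eta^4$. So the numerator of (7) has mean at most $3\eta^2\eta'\operatorname{vol}B$.

Also, $\operatorname{vol}T$ has mean $\eta\operatorname{vol}B$. By (6), its variance is at most $\eta\sum_{i\in B}d_i^2\le2\eta^4(\operatorname{vol}B)^2$. Thus $\operatorname{vol}T\ge\frac\eta2\operatorname{vol}B$ except with probability at most $8\eta^2$. Jensen's inequality yields
$$\Pr(x(k)\to\mathbf 1_N)\le8\eta^2+\sqrt{12\eta}=O\big((\ln\nu)^{-1/6}\big).\qquad\square$$

*Proof of Theorem 2:* Let $\varepsilon=b-1\in(0,1)$, and define
$$c_j=2-\frac{\ln(j/4)}{\varepsilon},\qquad\delta_j=e^{c_j},\qquad a_j=2+\frac{\ln(6\delta_j)}{\varepsilon}.$$
Then $e^{a_j}=O(j^{-1/\varepsilon^2})$, which is summable because $b<2$. Fix $q\ge4$ such that $\delta_q\le1/6$ and $\sum_{j>q}e^{a_j}\le1/2$.

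*Step 1: The graph.* Take hubs $v_1,\dots,v_\nu$ and disjoint groups $L_q,\dots,L_\nu$. Join each agent of $L_j$ to $v_1,\dots,v_j$. Choose the sizes in the order $j=\nu,\dots,q$, so large that $|L_j|\ge q$ and $\sum_{l>j}|L_l|\le\delta_j|L_j|$. Since $\sigma(c_j)<\delta_j$, the law of large numbers lets us also arrange that both of the following hold with probability at least $1/2$:

- At least a third of $L_q$ has $Y_i\ge0$.
- For every $j>q$, at most $\delta_j|L_j|$ agents of $L_j$ have $Y_i<c_j$.

The graph is connected and bipartite, and its matching number is $\nu$. Let $E$ be the event that these two conditions hold, that $Y_{v_j}\ge2/\varepsilon$ for $j\le q$, and that $Y_{v_j}\ge a_j$ for $j>q$. Then
$$\Pr(E)\ge\delta:=\sigma(-2/\varepsilon)^q/4,$$
which does not depend on $\nu$.

*Step 2: The self-weights.* Give $v_1,\dots,v_q$ and the agents of $L_q$ self-weight 1. On $E$, while these hubs have nonnegative log-odds, the agents of $L_q$ that started nonnegative remain so. These hubs then have $h_i\ge\frac12\cdot\frac13\cdot\frac67=\frac17$. Since $2>\ln6$, (P1) and (P3) show that their opinions increase to 1.

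Let $j>q$. Suppose the self-weights of $v_1,\dots,v_{j-1}$ and $L_q,\dots,L_{j-1}$ have been fixed so that these hubs tend to 1, uniformly over $E$ and over all choices of the remaining self-weights. Choose a time $K\ge1$ from which their opinions are at least $1-1/j$. From then on, each $i\in L_j$ has $h_i\ge1-2/j$, so $\ell(h_i)\ge\ln(j/4)$.

Set $u_i=K$ on $L_j$. By (P2), an agent of $L_j$ with $Y_i\ge c_j$ has $y_i(K)\ge c_j-1$. Since $\varepsilon(c_j-1)+\ln(j/4)>0$, (P3) gives a deterministic time $K'\geq 1$ from which all such agents have opinions at least $1-\delta_j$.

From time $K'$ on, $h_{v_j}\ge1-3\delta_j$, so $\ell(h_{v_j})\ge-\ln(6\delta_j)$. Set $u_{v_j}=K'$. Then $y_{v_j}(K')\ge a_j-1$, and $\varepsilon(a_j-1)-\ln(6\delta_j)>0$. By (P3), $v_j$ tends to 1 with the required uniformity. This completes the induction.

The hubs form a vertex cover, so Lemmas 2 and 3 give $x(k)\to\mathbf 1_N$ almost surely on $E$. $\square$

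*Proof of Theorem 3:* Write $Q=Q(b)$. By (4), there is $\gamma=\gamma(c)>0$ such that $Q\le(\ln\nu)^{1-\gamma}$ for large $\nu$. Hence
$$\nu^{1/Q}\ge\exp\big((\ln\nu)^\gamma\big),\tag{8}$$
which proves the last assertion of the theorem. Put
$$K=\lceil(\ln\ln\nu)^3\rceil,\qquad\Theta=\tfrac18\ln\nu,\qquad\Lambda=\tfrac12\nu^{1/(8Q)}.$$
For large $\nu$ we have $\Lambda\ge8$ and $(b-1)b^K\ge2\ln\nu$. Define $\Theta_0=0$ and
$$\Theta_{k+1}=\Theta_k+b^{-k-1}\big(\Theta_k+\ln(2\Lambda)\big).$$
Then $\Theta_k+\ln(2\Lambda)\le Q\ln(2\Lambda)=\Theta$, so $\Theta_k\le\Theta-1$.

Write $y_i(k)=b_i^k(Y_i+\theta_i(k))$. By (3),
$$\theta_i(0)=0,\qquad\theta_i(k+1)=\theta_i(k)+b_i^{-k-1}\ell(h_i(k)).\tag{9}$$

*Step 1: Exceptional agents.* Let $I_0=\emptyset$, and define recursively
$$A_k=\{j\notin I_k:Y_j\le-\Theta_k\},$$
$$I_{k+1}=I_k\cup\{i:d_i>\Lambda e^{\Theta_k},\ p_i(A_k)<e^{-\Theta_k}/8\}.$$
Put $\delta_k=\max_i\Pr(i\in I_k)$.

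Suppose $d_i>\Lambda e^{\Theta_k}$. Since $\sigma(-\Theta_k)\ge e^{-\Theta_k}/2$, Chernoff's bound shows that at least a fraction $e^{-\Theta_k}/4$ of the neighbors of $i$ have $Y_j\le-\Theta_k$, except with probability at most $e^{-\Lambda/16}$. By Markov's inequality, $p_i(I_k)\le e^{-\Theta_k}/8$, except with probability at most $8\nu^{1/8}\delta_k$. Therefore $\delta_{k+1}\le(1+8\nu^{1/8})\delta_k+e^{-\Lambda/16}$. For large $\nu$ this gives
$$\delta_K\le\nu^Ke^{-\Lambda/16}.\tag{10}$$

*Step 2: One ally is enough.* We prove the following claim by induction on $k$.

> Let $i\in A_k$, and suppose some neighbor of $i$ has nonpositive log-odds at times $0,\dots,k-1$. Then $\theta_i(l)\le\Theta_l$, and hence $y_i(l)\le0$, for all $l\le k$.

The case $k=0$ is immediate. Let $i$ satisfy the hypothesis for $k+1$. Since $A_{k+1}\subseteq A_k$, the conclusion holds for $l\le k$.

If $d_i\le\Lambda e^{\Theta_k}$, the nonpositive neighbor gives $1-h_i(k)\ge1/(2d_i)$.

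If $d_i>\Lambda e^{\Theta_k}$, then $p_i(A_k)\ge e^{-\Theta_k}/8$, because $i\notin I_{k+1}$. The claim for $k$ applies to every $j\in\mathcal N_i\cap A_k$, with $i$ itself as the nonpositive neighbor. So $1-h_i(k)\ge e^{-\Theta_k}/16$.

In both cases $\ell(h_i(k))\le\Theta_k+\ln(2\Lambda)$. As $b_i\ge b$, (9) gives $\theta_i(k+1)\le\Theta_{k+1}$, which proves the claim.

Call an edge *good* if both its ends lie outside $I_K$ and have $Y_i\le-\Theta$. Applying the claim to both ends, for $k=0,\dots,K$ in turn, shows that each end satisfies $y_i(K)\le-b_i^K\le-b^K$.

*Step 3: Good edges are plentiful.* Take $\mu$ from Lemma 5. The $\mu$-mass of the edges with $Y_i\le-\Theta$ at both ends has mean at least $\nu^{-1/4}/4$. Changing $Y_i$ changes this mass by at most $\mu_i$, and $\sum_i\mu_i^2\le8/\nu$. The bounded differences inequality [9] bounds the probability of a downward deviation of size $z$ by $\exp(-2z^2/\sum_i\mu_i^2)$. We use it with $z=\nu^{-1/4}/8$.

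The edges meeting $I_K$ have expected mass at most $2\delta_K$. With Markov's inequality, it follows that the good edges have mass at least $\nu^{-1/4}/16$, except with probability at most
$$e^{-\sqrt\nu/256}+32\nu^{1/4}\delta_K.\tag{11}$$

*Step 4: A self-sustaining core.* Suppose the good edges have this much mass. We use a weighted form of the usual deletion argument for finding a subgraph of large minimum degree. Start with the set $S$ of ends of good edges, and repeatedly delete any $i$ with $p_i(S)<\nu^{-3/2}$. The total mass of edges lost from inside $S$ is at most
$$\nu^{-3/2}\sum_id_i\max_{e\ni i}\mu(e)\le8\nu^{-1/2}<\nu^{-1/4}/16 .$$
So the final set $S$ is nonempty. Each of its members satisfies
$$(b_i-1)y_i(K)\le-2\ln\nu\le\ln(p_i(S)/2),$$
and tends to opinion 0 by Lemma 1(a).

By Lemma 2, $1-\Pi$ is at most twice (11). By (8) and (10), this is at most $\exp(-\nu^{1/(9Q)})$ for $\nu\ge\nu_0(c)$. $\square$

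*Proof of Theorem 4:* Fix $\lambda\in(0,1)$ and let $\varepsilon=b-1\to0$. Below, $c$ and $C$ denote positive constants that depend only on $\lambda$ and may change from line to line. Put
$$\beta_k=b^{-k-1},\qquad\tau=\varepsilon^{1/3},\qquad K=\lceil\varepsilon^{-5/4}\rceil,\qquad\zeta=2^{-K}.$$
Note that $\sum_{k\ge0}\beta_k=1/\varepsilon$.

Let $Y,Y'$ be independent with distribution function $\sigma$, and define
$$\Gamma_r(t)=\mathrm E\,\sigma(r(Y+t))=\Pr\big(Y'\le r(Y+t)\big)=\mathrm E\,\sigma(t+Y'/r).$$
For $t\ge0$, the sum $\sigma(t+z)+\sigma(t-z)$ is nonincreasing in $|z|$. Hence
$$\tfrac12\le\Gamma_1(t)\le\Gamma_r(t)\le\sigma(t)\qquad(t\ge0,\ r\ge1).\tag{12}$$
Set $\varphi(t)=\ell(\Gamma_1(\lambda t))$. This function is strictly increasing, with $\varphi(0)=0$ and $\varphi'(0)>0$. For every $a\in(0,1)$ we have $1-\Gamma_1(t)\le e^{-at}(\mathrm Ee^{aY})^2$, with $\mathrm Ee^{aY}<\infty$. Together with (12), this gives $\varphi(t)/t\to\lambda$ as $t\to\infty$. Therefore
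$$\max\{ct,\ \lambda^2t-C\}\le\varphi(t)\le t\qquad(t\ge0).\tag{13}$$

*Step 1: A deterministic amplifier.* For $n\ge1$, let $t_n(0)=0$ and
$$t_1(k+1)=t_1(k)+\beta_k\tau,\qquad t_{n+1}(k+1)=t_{n+1}(k)+\beta_k\varphi(t_n(k)).$$
These quantities are nondecreasing in $k$, and $t_n(k)=0$ for $n>k$. By (13),
$$t_2(k)\ge c\tau\min\{k,1/\varepsilon\}^2\quad(k\ge2),\qquad t_{n+1}(K)\le t_n(K)/\varepsilon.\tag{14}$$

For $k\le K$, the sum $Z_k=\sum_nt_n(k)$ satisfies
$$Z_{k+1}-Z_k\ge\beta_k\max\{cZ_k,\ \lambda^2Z_k-CK\}.$$
Since $Z_1=\tau/b$, the first bound gives $Z_{k_1}\ge\exp(c\varepsilon^{-1/2})$ at $k_1=\lceil\varepsilon^{-1/2}\rceil$. For $k_1\le k<K$, the second bound then gives
$$Z_{k+1}\ge(1+\lambda^3\beta_k)Z_k\ge(1+\beta_k)^{\lambda^3}Z_k.$$
The indices $k<k_1$ and $k\ge K$ contribute $o(1/\varepsilon)$ to $\ln Q(b)=\sum_k\ln(1+\beta_k)$. So (4) yields
$$\ln Z_K\ge\frac{\lambda^3\pi^2/12-o(1)}{\varepsilon}.\tag{15}$$

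Next, $t_n(k)$ is unimodal in $n$. To see this, put $D_0=\varphi(t_1)-\tau$ and $D_n=t_{n+1}-t_n$ for $n\ge1$. In one time step $D_0$ increases, and for $n\ge1$ the change in $D_n$ has the sign of $D_{n-1}$. Suppose that $D_n\ge0$ for $n<n_0$ and $D_n\le0$ for $n\ge n_0$. After the step, the same holds with $n_0$ or $n_0+1$. At time 0 it holds with $n_0=0$.

Let $n^*$ maximize $t_n(K)$. By (14), $t_2(K)\ge c\varepsilon^{-5/3}>\tau/\varepsilon\ge t_1(K)$, so $2\le n^*\le K$. Let $g$ be the largest even number not exceeding $n^*$. Unimodality and (14) give
$$t_n(K)\ge c\varepsilon^{-5/3}\quad(2\le n\le g),\qquad t_g(K)\ge\varepsilon Z_K/K.\tag{16}$$

*Step 2: The graph.* The graph has layers $V_0,\dots,V_g$. Agents of even layers are *hubs*, and agents of odd layers are *relays*. With $\lambda'=(1+\lambda)/2$, let
$$|V_0|=\lceil\varepsilon^{-1/2}\rceil,\qquad|V_n|=\lceil e^{\lambda't_n(K)}\rceil\quad(n\ge2\text{ even}).$$
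For odd $n$, the layer $V_n$ is a disjoint union of sets $V_n(v)$ of size $m_n$, one for each hub $v\in V_{n+1}$. Each relay of $V_n(v)$ is joined to $v$ and to all of $V_{n-1}$. The sizes $m_n$ are chosen in Step 3.

The graph is connected and bipartite, and $\nu\ge|V_g|$. By (15) and (16),
$$\varepsilon\ln\ln\nu\ge\lambda^3\pi^2/12-o(1).\tag{17}$$

*Step 3: A comparison trajectory.* Put $T_i=t_n$ for $i\in V_n$ with $n\ge1$, and $T_i=t_2$ for $i\in V_0$. Define
$$X_i(k)=\sigma\big(b^k(Y_i+T_i(k))\big),\qquad f_i(k)=\frac{T_i(k+1)-T_i(k)}{\beta_k}.$$
For each $k$, the variables $X_i(k)$ are independent. Let $\bar h_i(k)$ be their average over $\mathcal N_i$. We show that, with probability at least $1/2-o(1)$, the following all hold:

1. $\ell(\bar h_i(k))\ge f_i(k)-\zeta$ for every agent $i$ and every $k<K$.
2. Every hub has $Y_i+T_i(K)\ge2$.
3. At least a tenth of the neighbors of every hub have $Y_j\ge2$.

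*Hubs.* Choose $m_{g-1},m_{g-3},\dots,m_1$ in this order. For even $n\ge2$, the neighbors of $v\in V_n$ are $V_{n-1}(v)$ and $V_{n+1}$. The size of $V_{n+1}$ is already fixed, with $V_{g+1}=\emptyset$. As $m_{n-1}\to\infty$, the average $\bar h_v(k)$ tends in probability to $\Gamma_{b^k}(t_{n-1}(k))$. By (12), the log-odds of this limit are at least $\varphi(t_{n-1}(k))=f_v(k)$. The same holds for $v\in V_0$, with $t_1$, as $m_1\to\infty$. Also $\sigma(-2)>1/10$. We can therefore choose the sizes so that conditions 1 and 3 hold for all hubs with probability at least $1-\varepsilon$.

By (16), the probability that condition 2 fails for a hub outside $V_0$ is at most
$$\sum_{n\ge2\text{ even}}|V_n|e^{2-t_n(K)}\le CK\exp(-c\varepsilon^{-5/3})=o(1).$$

*Relays of $V_{n+1}$, for even $n\ge2$.* Fix $k<K$. Let $W$ be the average of $1-X_j(k)$ over $V_n$, and let $p=1-\Gamma_1(\lambda t_n(k))\le1/2$. By (12) and (16),
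$$\mathrm EW\le p,\qquad\operatorname{Var}W\le\frac p{|V_n|},\qquad p|V_n|\ge\tfrac12e^{(\lambda'-\lambda)t_n(K)}\ge\exp(c\varepsilon^{-5/3}).$$
Since $\zeta^{-1}=\exp(O(\varepsilon^{-5/4}))$, we have $1/|V_n|\le\zeta p/8$. By Chebyshev's inequality, $W\le(1+\zeta/8)p$, except with probability at most $64/(\zeta^2p|V_n|)=o(K^{-2})$.

In that case every $i\in V_{n+1}$ has $1-\bar h_i(k)\le W+1/|V_n|\le(1+\zeta/4)p$. Hence
$$\ell(\bar h_i(k))\ge\ell(1-p)-\zeta=f_i(k)-\zeta.$$
A union bound covers the at most $K^2$ pairs $(n,k)$.

*Relays of $V_1$.* Let $E_0$ be the event that the mean initial opinion on $V_0$ is at least $1/2+\tau$ and that $Y_i\ge\ln\varepsilon$ on $V_0$. Since $\tau\sqrt{|V_0|}\to0$ and $\varepsilon|V_0|\to0$, the central limit theorem gives $\Pr(E_0)\to1/2$. Assume $E_0$. Then condition 2 holds on $V_0$, by (14).

Suppose $k\le\varepsilon^{-1/2}$. Because $|z\sigma'(z)|\le1$, we have $\sigma(rz)\ge\sigma(z)-\ln r$ for $r\ge1$. So $X_j(k)\ge x_j(0)-\varepsilon^{1/2}$ on $V_0$. Each $i\in V_1$ therefore has
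$$\bar h_i(k)\ge\tfrac12+\tau-2\varepsilon^{1/2}\ge\tfrac12+\tfrac\tau4,$$
and so $\ell(\bar h_i(k))\ge\tau=f_i(k)$.

Suppose $k>\varepsilon^{-1/2}$. Then $t_2(k)\ge c\varepsilon^{-2/3}$ by (14), so $X_j(k)\ge\sigma(1)$ on $V_0$, and the same conclusion follows. This establishes conditions 1–3.

*Step 4: Consensus.* Assume conditions 1–3. As a function of the neighbors' log-odds, $\ell(h_i)$ has nonnegative partial derivatives. By concavity of $x(1-x)$, their sum satisfies
$$\frac{d_i^{-1}\sum_{j\in\mathcal N_i}x_j(1-x_j)}{h_i(1-h_i)}\le1 .$$
Use the notation (9), and suppose $\theta_j(k)\ge T_j(k)-e_k$ for all $j$, where $e_k\ge0$. Then $\ell(h_i(k))\ge\ell(\bar h_i(k))-b^ke_k$. Condition 1 gives
$$\theta_i(k+1)\ge T_i(k+1)-2e_k-\zeta .$$
We may thus take $e_k=(2^k-1)\zeta$, and so $\theta_i(K)\ge T_i(K)-1$.

Let $S$ consist of all hubs and of the relays with $Y_i\ge2$. By conditions 2 and 3, every $i\in S$ has $y_i(K)\ge b^K$ and $p_i(S)\ge1/10$. Since $\varepsilon b^K\to\infty$, the mirror image of Lemma 1(a) shows that all hubs tend to 1, with $h_i\ge1/20$ from time $K$ on. The hubs form a vertex cover, so Lemmas 2 and 3 give $\Pr(x(k)\to\mathbf 1_N)\ge1/2-o(1)$. Hence $\Pi\to0$.

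Finally, let $\lambda\uparrow1$ sufficiently slowly as $b\downarrow1$. Then still $\Pi\to0$, and (17) gives $\liminf(b-1)\ln\ln\nu\ge\pi^2/12$. By Theorem 3, the upper limit cannot exceed $\pi^2/12$. $\square$

*Proof of Corollary 1:* Sufficiency follows from Theorem 3. For necessity, take a vertex cover $\mathcal C$ with $|\mathcal C|\le2\nu$. Consider the event that every $i\in\mathcal C$ has $Y_i\ge2/(b-1)$ and that at least half of its neighbors outside $\mathcal C$ have $Y_j\ge0$. Increasing events of independent variables are positively correlated [10], so this event has probability at least
$$\left(\tfrac12\,\sigma\!\left(-\tfrac{2}{b-1}\right)\right)^{2\nu}.$$
On this event, induction using (P1) shows that agents starting with nonnegative log-odds keep them, and that $h_i\ge1/4$ on $\mathcal C$. Since $2>\ln3$, the opinions on $\mathcal C$ tend to 1 by (P3). Lemmas 2 and 3 give consensus almost surely. Thus $\Pi$ stays away from 1 along any subsequence on which $\nu$ is bounded. $\square$

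## V. Conclusion

We have determined how much bias guarantees that polarization attracts all but a vanishing fraction of initial states, on undirected networks with unit edge weights and large matching number $\nu$. The answer is 2 for arbitrary self-weights, and $1+(\pi^2/12+o(1))/\ln\ln\nu$ for zero self-weights. These results concern the survival of two nonempty camps and do not estimate their sizes. The camp sizes, the threshold for self-weights comparable to the degrees, and the case of directed graphs remain to be studied.
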